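# Staggered Pruning in Lightweight Vertical Federated Learning: The Exact Worst-Case Growth Rate for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lightweight Vertical Federated Learning (LVFL), each device prunes its own filters irreversibly and on its own schedule. The known convergence bound has an error floor even when an almost lossless pruned model exists. We determine how well LVFL can compete with the best pruned model, for linear feature models with squared loss, condition number at most $\kappa$, and uncompressed embeddings. With $J$ pruning waves and exact retraining, the worst-case ratio of excess losses is $r^{2J}$, up to a factor $O(J^2)$ for fixed $\kappa$ and filter size. We give a variational formula for $r$ and show that $r>1$ for every $\kappa>1$. This rate is attained by $J$ clients that hold two filters each and prune once, in turn. No deterministic rule that reads only a client's current weights has a smaller rate than $\ell_2$ ranking. For small step sizes, exponential growth persists with a single training round between waves.

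## I. Introduction

The sensors of a smart building record different features of the same events. Vertical Federated Learning (VFL) lets them train a joint model by exchanging feature embeddings. Because such devices have limited and unequal resources, Wang et al. [1] proposed LVFL. Each client has its own computation lightweighting ratio. Whenever that ratio reaches a new maximum, the client permanently deletes its filters of smallest $\ell_1$ norm, and training continues.

Corollary 1 of [1] bounds the average squared gradient by a vanishing term plus a floor that is linear in the lightweighting ratios. This floor ignores how compressible the model is. A natural improvement would replace it by a moderate multiple of the error of the best pruned model with the same ratios. For least squares, this is easy when all clients prune once and together. LVFL, however, lets them prune at different times. Retraining after one client's deletion then changes the weights that the next client ranks.

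This paper determines the worst-case cost of that interaction for least squares with condition number at most $\kappa$ and uncompressed embeddings. The contributions are as follows. (1) Under exact retraining, we find the exact exponential growth rate of the loss ratio in the number of pruning waves, for every $\kappa>1$ and every filter size. The upper bound covers all schedules, and the lower bound is exponential in the number of clients. (2) In the same setting, we show that $\ell_2$ ranking has the best rate among deterministic rules that read only the client's current weights. The $\ell_1$ ranking of LVFL has a strictly worse rate when filters have more than one weight. (3) For the actual full-batch LVFL iteration with a small step size, we construct instances on which the gradient stays bounded away from zero, although a model with the same ratios has a gradient exponentially small in the number of clients.

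## II. Related Work

Castiglia et al. [2] analyzed VFL with local steps and compressed embeddings, and obtained a bound with an additive compression error. Valdeira et al. [3] removed this error using error feedback. These works do not delete parameters. The analysis in [1] adds a term for model pruning, but does not compare the selected filters with the best available ones.

Ranking filters by $\ell_1$ norm is due to Li et al. [4], and ranking weights by the loss after retraining goes back to Optimal Brain Surgeon [5]. The closest theory concerns recovery under a single pruning budget. Elesedy et al. [6] give conditions under which iterative magnitude pruning keeps the large coefficients of a linear model. Couvreur and Bresler [7] and Ament and Gomes [8] show that backward elimination is optimal when the residual is small enough. Janusz et al. [9] compare one-shot and iterative pruning empirically. For a different problem, metric $k$-median, Chrobak et al. [10] bound the worst-case ratio of irreversible greedy deletion.

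We know of no earlier determination of the worst-case ratio under separate client budgets. Our tools are outer functions [11] and Krein's extension theorem [12]. The failure for $\kappa$ close to one has the same source as the logarithmic growth of triangular truncation of matrices [13].

## III. System Model

There are $K$ clients and $N$ samples. Client $k$ owns $n_k$ filters. Filter $f$ has weights $\theta_f\in\mathbb R^q$ and reads its own features $x_f^i\in\mathbb R^q$ of sample $i$. A client's embedding lists the outputs $\langle\theta_f,x_f^i\rangle$ of its filters, and the head adds all outputs. Writing $\Theta$ for all the weights, the objective is

$$F(\Theta)=\frac1{2N}\sum_{i=1}^N\Big(\sum_f\langle\theta_f,x_f^i\rangle-y^i\Big)^2=F^*+\tfrac12(\Theta-\Theta^*)^\top H(\Theta-\Theta^*).$$

Every positive definite $H$ and every $\Theta^*$ can occur: take the design matrix $\sqrt N H^{1/2}$ and noiseless labels. This model satisfies Assumptions 1–3 and 5 of [1], and their Assumption 4 along any bounded run.

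We set the communication ratios to zero, so all error comes from model pruning. Unmarked norms are Euclidean, and $\Theta_P$ is the restriction of $\Theta$ to a set $P$ of filters.

## IV. Staggered Lightweighting in LVFL

Let $\alpha_k^t$ be the computation lightweighting ratio of client $k$ in round $t$, with $\alpha_k^tn_k$ an integer. In our setting, a global round of LVFL proceeds as follows.

> **Algorithm 1: one round of LVFL [1]**
> 1. The clients exchange their current embeddings through the server.
> 2. Each client $k$ deletes its lowest-ranked live filters until at least $\alpha_k^tn_k$ are deleted. Deleted filters stay at zero.
> 3. Each client takes $E$ full-batch gradient steps of size $\eta$ on its live filters, holding the other embeddings at their values from Step 1.

**Ranking.** Filters are ranked by the $\ell_1$ or $\ell_2$ norm of their current weights, with arbitrary tie-breaking. Put $\omega=q$ for $\ell_1$ ranking and $\omega=1$ for $\ell_2$ ranking. If $f$ ranks no higher than $f'$, then $\|\theta_f\|\le\sqrt\omega\,\|\theta_{f'}\|$.

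**Schedule.** A *wave* is a round in which some filter is deleted. In the *staggered schedule*, every client has two filters, and client $k$ raises its ratio from $0$ to $1/2$ in wave $k$.

## V. Convergence Analysis

We begin with the two errors to be compared.

**Pruning Error.** For a set $P$ of deleted filters, let $\mathcal E(P)=\min\{F(\Theta)-F^*:\Theta_P=0\}$.

**Best Pruning Error.** If a run deletes $P$, let $\mathcal E^*$ be the minimum of $\mathcal E(Z)$ over sets $Z$ that contain as many filters of each client as $P$ does.

**Assumption 1 (Conditioning).** The eigenvalues of $H$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa>1$.

**Assumption 2 (Exact Retraining).** Before each wave, including the first, the weights minimize $F$ over the live filters.

Up to a rescaling of $F$, Assumption 1 says that the condition number is at most $\kappa$. Assumption 2 will be dropped in Theorem 3. The following standard observation is our baseline. All proofs are in the Appendix.

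**Proposition 1.** *Under Assumptions 1–2, if there is only one wave, or if all waves use the ranking stored at $\Theta^*$, then $\mathcal E(P)\le\omega\kappa\,\mathcal E^*$.*

To describe the general case, define

$$C=\frac{\kappa+1}{2\sqrt\kappa},\qquad \rho=\frac{\kappa-1}{2\sqrt\kappa},\qquad \psi(x)=2C-x-\frac1x .$$

All integrals are averages over the unit circle $|z|=1$. A *profile* is a continuous function $X$ from the circle to $[\kappa^{-1/2},\kappa^{1/2}]$ with $X(\bar z)=X(z)$. Its geometric mean is $G(X)=\exp\int\ln X$. For $s>1$, let

$$A(s)=\sup_X\ \sqrt{G(X)}\int\frac{\sqrt{\psi(X(z))}}{|s-z|},\qquad c(s)=\Big(\frac{s-1}{s(\sqrt\kappa-1)}\Big)^2. \tag{1}$$

**Lemma 1.** *The function $A$ decreases continuously and strictly from $\infty$ to $0$ on $(1,\infty)$. Hence $\sqrt\omega\,A(r)=1$ has a unique solution $r=r(\kappa,\omega)>1$. It satisfies*

$$\omega\frac{(\kappa-1)^2}{4\kappa}\le r^2\le\omega\frac{(\kappa-1)^2}{4\kappa}+1. \tag{2}$$

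*For fixed $\omega$ and $\kappa\downarrow1$, we have $\ln\frac1{r-1}=\frac{2\pi}{\sqrt\omega\,\ln\kappa}+O(1)$.*

Fix $\kappa$, $q$ and the ranking. Let $\Lambda_J$ be the least constant such that $\mathcal E(P)\le\Lambda_J\mathcal E^*$ in every run with $J$ waves, for any numbers of clients and filters.

**Theorem 1 (Exact rate).** *Under Assumptions 1–2, with $r=r(\kappa,\omega)$, for every $J\ge1$,*

$$c(r)\,r^{2J}\le\Lambda_J\le67\,\omega\kappa J^2\,r^{2J}.$$

*The lower bound already holds for the staggered schedule with $K=J$ clients.*

Thus $\Lambda_J^{1/J}\to r^2$. No condition number above one prevents exponential growth, although the growth is very slow when $\kappa$ is close to one. By (2), $\ell_1$ ranking multiplies the base $r^2$ by about $q$ when $\kappa$ is large.

One may hope that another selection rule avoids this growth. Call a rule *memoryless and local* if its only input, apart from $k$, $K$ and $\kappa$, is the client's current weights.

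**Theorem 2 (Other rules).** *Consider the staggered schedule under Assumptions 1–2, and let $r=r(\kappa,1)$.*

1. *Every deterministic memoryless local rule has worst-case ratio $\mathcal E(P)/\mathcal E^*$ at least $c(r)r^{2K}$.*
2. *Every randomized memoryless local rule has worst-case expected ratio at least $c(r)(r^2/2)^K$. This grows exponentially when $\kappa\ge10$.*
3. *The rule that deletes the filter giving the smallest loss after retraining has worst-case ratio at least $c(s)s^{2K}$, for every $s>1$ with $A(s)>\sqrt\kappa$. Such an $s$ always exists.*

Theorem 1 and part 1 show that $\ell_2$ ranking has the optimal base among deterministic memoryless local rules. Proposition 1 shows that storing one ranking removes the dependence on $K$.

We next drop exact retraining. Suppose consecutive waves are $\tau\ge1$ rounds apart and $0<\eta\le1/(2E\kappa^{3/2})$. Put

$$\vartheta=\Big(1-\frac{\eta E}{2\sqrt\kappa}\Big)^{1/2},\qquad\sigma=\frac{\vartheta^\tau}{1-\vartheta^\tau},$$

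and define $r_\tau$ by $A(r_\tau)=\omega^{-1/2}+\sigma\sqrt{2\kappa}$. This number does not depend on $K$. By Lemma 1, $r_\tau>1$, and $r_\tau\to r(\kappa,\omega)$ as $\tau\to\infty$.

**Theorem 3 (Finite retraining).** *Fix $E,\eta,\tau$ as above and $s\in(1,r_\tau)$. For every $K$ there is an instance satisfying Assumption 1, with $\|\Theta^*\|=1$, for which the following holds. Run Algorithm 1 with the staggered schedule, starting from $\Theta^*$ or after a sufficiently long unpruned warm-up. Then every iterate after the last wave satisfies*

$$F(\Theta)-F^*\ge c(s)s^{2K}\,\mathcal E^*.$$

**Corollary 1.** *On this instance, let $\zeta=s^{-2K}/c(s)$. Every iterate after the last wave has $\|\nabla F\|^2\ge(1-\zeta)/\kappa$. Some model with the same lightweighting ratios has $\|\nabla F\|^2\le\kappa\zeta$.*

For these step sizes, the floor in [1] therefore cannot be replaced by the best attainable error times a factor subexponential in $K$. This holds even if the factor depends arbitrarily on $\kappa$, $q$, $E$, $\eta$ and $\tau$.

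## VI. Example

### A. Performance Comparison

The mechanism can be checked by hand on a simple, non-extremal instance. Let $q=1$ and $K\ge2$, give client $k$ the weights $a_k,b_k$, and set

$$F=5\sum_{k=1}^K(a_k-2^k)^2+\tfrac12(b_1-3)^2+\tfrac12\sum_{k=2}^K\big(b_k-3(a_{k-1}-2^{k-1})\big)^2 .$$

The Hessian has eigenvalues $1$, $10$ and $10\pm\sqrt{90}$, so its condition number is below $38$.

Client 1 sees the weights $(2,3)$ and deletes $a_1$. Exact retraining moves $b_2$ from $0$ to $-6$, so client 2 sees $(4,-6)$ and deletes $a_2$. In general, client $k\ge2$ sees $(2^k,-3\cdot2^{k-1})$ and deletes $a_k$.

| Pruning | Excess loss | $K=4$ | $K=10$ |
|---|---|---|---|
| Delete every $b_k$ | $4.5$ | 4.5 | 4.5 |
| All clients in one wave | $38$ | 38 | 38 |
| Staggered | $20(4^K-1)/3$ | 1,700 | 6,990,500 |

### B. Effect of the Ranking

For $\kappa=10$, (2) places the worst-case growth per wave between $2.025$ and $3.025$ under $\ell_2$ ranking. Under $\ell_1$ ranking with nine weights per filter, it lies between $18.225$ and $19.225$.

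## VII. Conclusion

For least squares with exact retraining, we determined the exponential rate at which LVFL can fall behind the best pruned model. Staggered pruning attains this rate, while a ranking stored at the dense optimum avoids the growth. The lower bounds concern worst-case instances in which clients prune at different times, so they do not describe the uniform schedules tested in [1]. We leave open the exact rate for nonquadratic losses and for randomized rules.

## Appendix

We use two classical results.

**Fact 1 (Outer functions [11]).** For every profile $X$ there is a function $O$, analytic in the unit disc and with real Taylor coefficients, such that $\kappa^{-1/4}\le|O|\le\kappa^{1/4}$, $O(0)=\sqrt{G(X)}$, and $|O|^2=X$ almost everywhere on the circle.

**Fact 2 (Krein [12]).** Let $S$ be a linear map from a subspace $\mathcal D\subseteq\mathbb R^n$ to $\mathbb R^n$. If $\langle Sx,y\rangle=\langle x,Sy\rangle$ and $\|Sx\|\le\rho\|x\|$ for all $x,y\in\mathcal D$, then $S$ extends to a symmetric matrix of operator norm at most $\rho$.

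Note that $C\pm\rho=\kappa^{\pm1/2}$ and $C^2-\rho^2=1$. On $[\kappa^{-1/2},\kappa^{1/2}]$, the function $\psi$ is concave and

$$0\le\psi(x)\le\kappa^{-1/2}(\sqrt\kappa-1)^2,\qquad x\psi(x)=\rho^2-(x-C)^2\le C\psi(C). \tag{3}$$

For $s>1$ put $m(z)=\sum_{l\ge1}(z/s)^l$, so that $|m|=1/|s-z|$ on the circle. If $\varphi$ is bounded with Fourier coefficients $\varphi_l$, then

$$\int\varphi\,\overline m=\sum_{l\ge1}\varphi_ls^{-l}. \tag{4}$$

Finally, Assumption 1 gives, for every set $Z$ of filters,

$$\kappa^{-1/2}\|\Theta_Z^*\|^2\le2\mathcal E(Z)\le\kappa^{1/2}\|\Theta_Z^*\|^2. \tag{5}$$

### A. Proofs of Proposition 1 and Lemma 1

*Proposition 1.* Let $Z$ attain $\mathcal E^*$. Within each client, match $P\setminus Z$ bijectively to $Z\setminus P$. At $\Theta^*$, each filter of $P\setminus Z$ ranks no higher than its partner. Hence $\|\Theta_P^*\|^2\le\omega\|\Theta_Z^*\|^2$, and (5) gives the claim. ∎

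*Lemma 1.* Let $I(s)=\int|s-z|^{-1}$. The profile $X\equiv C$ and the bounds (3) give

$$\rho I(s)\le A(s)\le(\sqrt\kappa-1)I(s). \tag{6}$$

Also $I(s)\ge|\int(s-z)^{-1}|=1/s$. For a profile with arithmetic mean $x$, Jensen's inequality gives $G(X)\int\psi(X)\le x\psi(x)\le\rho^2$. Since $\int|s-z|^{-2}=1/(s^2-1)$, Cauchy–Schwarz yields

$$\rho/s\le A(s)\le\rho/\sqrt{s^2-1}. \tag{7}$$

For $s'>s$, the quotient $|s'-z|^2/|s-z|^2$ is a monotone function of $\operatorname{Re}z$. Its values at $z=\pm1$ give

$$\frac{s-1}{s'-1}A(s)\le A(s')\le\frac{s+1}{s'+1}A(s). \tag{8}$$

So $A$ is continuous and strictly decreasing. From $|s-e^{it}|^2=(s-1)^2+4s\sin^2(t/2)$ we get $I(s)=\frac1\pi\ln\frac1{s-1}+O(1)$ as $s\downarrow1$. The limits of $A$ now follow from (6) and (7), and (2) follows from (7).

As $\kappa\downarrow1$, (2) shows that $r\to1$. Both $1/\rho$ and $1/(\sqrt\kappa-1)$ equal $2/\ln\kappa+O(1)$. Thus (6) gives $I(r)=2/(\sqrt\omega\ln\kappa)+O(1)$, which is the last claim. ∎

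### B. Upper Bound in Theorem 1

Loss is caused both by deleting filters that the best model keeps and by deleting filters that it also deletes. The next lemma will show that mixing these two causes cannot exceed (1).

**Lemma 2.** *For every profile $X$ and $t\in[0,1]$, there is a profile $X'$ such that, pointwise,*

$$G(X')\psi(X')\ge\big((1-t)G(X)+tX\big)\psi(X).$$

*Proof.* Put $G=G(X)$, $Y=(1-t)G+tC$, $\lambda=(1-t)G/Y$ and $X'=\lambda X+(1-\lambda)C$. Concavity of $\ln x$ and convexity of $x\ln x$ give

$$\ln G(X')\ge\frac{(1-t)G\ln G+tC\ln C}{Y}\ge\ln Y .$$

Concavity of $\psi$ gives $Y\psi(X')\ge(1-t)G\psi(X)+tC\psi(C)$. Now apply (3). ∎

**Step 1: increments and matching.** Let $P_j$ be the set deleted in wave $j$. Let $\Theta^j$ be the minimizer after that wave, with $\Theta^0=\Theta^*$, and put $d_j=\Theta^j-\Theta^{j-1}$. Then

$$d_j\text{ vanishes on }P_1\cup\dots\cup P_{j-1},\qquad Hd_j\text{ is supported on }P_1\cup\dots\cup P_j. \tag{9}$$

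The second statement holds because the gradient at each minimizer vanishes on its live filters. Consequently the $d_j$ are $H$-orthogonal, and $2\mathcal E(P)=\sum_jd_j^\top Hd_j$. We may assume this sum is positive.

Let $Z$ attain $\mathcal E^*$, and choose a bijection $\pi:P\setminus Z\to Z\setminus P$ that preserves clients. Set $\ell(f)=j$ for $f\in P_j$, and $\ell(\pi f)=\ell(f)$. The filter $\pi f$ is never deleted, so

$$\|\Theta_f^{\ell(f)-1}\|\le\sqrt\omega\,\|\Theta_{\pi f}^{\ell(f)-1}\|\qquad(f\in P\setminus Z). \tag{10}$$

**Step 2: generating functions.** Fix $s>r$. Define

$$\Gamma^2=\sum_js^{-2j}d_j^\top Hd_j,\qquad\delta_j=s^{-j}d_j/\Gamma,\qquad D(z)=\sum_j\delta_jz^{-j}.$$

Orthogonality gives $\overline D^\top HD=1$ on the circle. Define vector functions $U,V$ indexed by $P$, and $B$ indexed by $Z\setminus P$, by

$$U_f=z^{\ell(f)}D_f,\qquad V_f=\sum_j(H\delta_j)_f\,z^{j-\ell(f)},\qquad B_f=z^{\ell(f)}D_f .$$

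By (9), $U$ and $V$ are polynomials in $z$ with real coefficients. On the circle, $\overline{V_f}=z^{\ell(f)}(HD)_f$, and $HD$ is supported on $P$. Hence $V^\top U=1$ on the circle, and therefore everywhere. Moreover, $X=\|V\|^2=\|HD\|^2$ is a profile.

Assumption 1 implies $\mathrm{Id}+H^2\preceq2CH$, so $\|U\|^2+\|B\|^2+X\le2C$ on the circle. The vector $W=U-\overline V/X$ is orthogonal to $\overline V$. Thus $\|U\|^2=1/X+\|W\|^2$, and

$$\|B\|^2+\|W\|^2\le\psi(X). \tag{11}$$

Take $O$ from Fact 1. The bounded analytic function $V/O$ has norm one on the circle, so $\|V(0)\|\le O(0)$. Since $V(0)^\top U(0)=1$,

$$1\le O(0)\,\|U(0)\|. \tag{12}$$

**Step 3: filters in $P\setminus Z$.** For such a filter $f$, write $\ell=\ell(f)$. The definitions and (4) give

$$U_f(0)=-\frac{s^{-\ell}}\Gamma\Theta_f^{\ell-1},\qquad\int B_{\pi f}\,\overline m=\frac{s^{-\ell}}\Gamma(\Theta^{\ell-1}-\Theta^*)_{\pi f}.$$

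By (10) and the triangle inequality,

$$\|U_{P\setminus Z}(0)\|\le\sqrt\omega\Big(\int|m|\,\|B\|+\frac{\|\Theta^*_{Z\setminus P}\|}\Gamma\Big). \tag{13}$$

**Step 4: filters in $P\cap Z$.** Telescoping gives $U_f(1/s)=-s^{-\ell(f)}\Theta_f^*/\Gamma$. By (4) and the identity $O/X=1/\overline O$,

$$(OU_f)(1/s)-(OU_f)(0)=\int OU_f\,\overline m=\int OW_f\,\overline m+\overline{\int V_f\,m/O}.$$

The last integral is zero, because its integrand is bounded, analytic and zero at the origin. Therefore

$$O(0)\|U_{P\cap Z}(0)\|\le\int|m|\sqrt X\,\|W\|+\kappa^{1/4}\frac{\|\Theta^*_{P\cap Z}\|}\Gamma. \tag{14}$$

**Step 5: combining the bounds.** Put $y_1=\sqrt{G(X)}\int|m|\|B\|$ and $y_2=\int|m|\sqrt X\|W\|$. Choose $t\in[0,1]$ with $\sqrt{y_1^2+y_2^2}=\sqrt{1-t}\,y_1+\sqrt t\,y_2$. Pointwise Cauchy–Schwarz, (11) and Lemma 2 give

$$\sqrt{y_1^2+y_2^2}\le\int|m|\sqrt{\big((1-t)G(X)+tX\big)\psi(X)}\le A(s).$$

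Now combine (12)–(14), using $\omega\ge1$, $O(0)\le\kappa^{1/4}$ and the triangle inequality in $\mathbb R^2$:

$$1\le\sqrt\omega\big(A(s)+\kappa^{1/4}\|\Theta_Z^*\|/\Gamma\big).$$

Since $2\mathcal E(P)\le s^{2J}\Gamma^2$, (5) yields

$$\mathcal E(P)\le\frac{\omega\kappa\,s^{2J}}{(1-\sqrt\omega A(s))^2}\,\mathcal E^*.$$

Take $s=r(1+1/J)$. By (8), $1-\sqrt\omega A(s)\ge(s-r)/(s+1)\ge1/(3J)$. Finally, $s^{2J}\le e^2r^{2J}$ and $9e^2<67$. ∎

### C. The Hard Instances

**Lemma 3.** *Let $s>1$, $0<\gamma<A(s)$ and $K\ge1$. There is a quadratic in $(a,b)\in\mathbb R^K\times\mathbb R^K$ satisfying Assumption 1, with minimizer $(a^*,b^*)$, that has the following properties. Let $\Theta^j$ be its minimizer subject to $a_1=\dots=a_j=0$, and let $d_j=\Theta^j-\Theta^{j-1}$.*

1. *At $\Theta^{k-1}$ we have $a_k=-u_0s^k$ and $b_k=\gamma a_k$, for a constant $u_0\ge\kappa^{-1/4}$.*
2. *$d_k^\top Hd_k=s^{2k}$.*
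3. *$\|a^*\|^2\ge\kappa^{-1/2}s^{2K}$ and $\|b^*\|^2\le\kappa^{-1/2}/c(s)$.*

*Proof.* Choose a profile $X$ whose value $\gamma'$ in (1) exceeds $\gamma$. With $O$ from Fact 1, define

$$u=\frac1O,\qquad v=-\frac\gamma{\gamma'}\sqrt{\psi(X)}\,\frac m{|m|}.$$

Both have real Fourier coefficients. We have $u_0=G(X)^{-1/2}\ge\kappa^{-1/4}$, and (4) gives $\sum_{l\ge1}v_ls^{-l}=-\gamma u_0$.

Let $T(\varphi)$ be the $K\times K$ matrix with entries $\varphi_{k-i}$. For $x\in\mathbb R^K$ and $\hat x(z)=\sum_ix_iz^i$, Parseval's identity gives $\|T(\varphi)x\|^2\le\int|\varphi|^2|\hat x|^2$. The matrix $T(u)$ is lower triangular with inverse $T(O)$, and $T(O)^\top=T(\overline O)$. Put

$$Q=\begin{pmatrix}T(u)\\T(v)\end{pmatrix},\qquad Q'=\begin{pmatrix}T(O)^\top\\0\end{pmatrix}.$$

Then $Q'^\top Q=\mathrm{Id}$, and

$$\|Qx\|^2+\|Q'x\|^2\le\int\big(1/X+\psi(X)+X\big)|\hat x|^2=2C\|x\|^2 .$$

It follows that

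$$\|Q'x-CQx\|^2=\|Q'x\|^2-2C\|x\|^2+C^2\|Qx\|^2\le\rho^2\|Qx\|^2.$$

The map $Qx\mapsto Q'x-CQx$ is well defined and symmetric on the range of $Q$, because $Q'^\top Q=\mathrm{Id}$. Extend it to $S$ by Fact 2, and set $H=C\,\mathrm{Id}+S$. Then $H$ satisfies Assumption 1 and $HQ=Q'$.

Let $g=(s,s^2,\dots,s^K)^\top$, and let $g_{\le j}$ be $g$ with all entries after the $j$-th set to zero. Define $\Theta^*=(a^*,b^*)$ by

$$a^*=-T(u)g,\qquad b_k^*=\sum_{i\le0}v_{k-i}s^i .$$

At the point $\Theta^*+Qg_{\le j}$, the $a$-part is $-T(u)(g-g_{\le j})$, whose first $j$ entries vanish. The gradient there is $Q'g_{\le j}$, which is supported on $a_1,\dots,a_j$. So this point is $\Theta^j$.

For $j=k-1$ we obtain $a_k=-u_0s^k$ and $b_k=\sum_{i\le k-1}v_{k-i}s^i=-\gamma u_0s^k$, proving part 1. Part 2 follows from $Q^\top HQ=\mathrm{Id}$. For part 3, we have $s^K\le\|g\|=\|T(O)a^*\|\le\kappa^{1/4}\|a^*\|$. Also $\|b^*\|\le\frac s{s-1}(\int|v|^2)^{1/2}$, and (3) completes the proof. ∎

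**From scalars to filters.** Choose unit vectors $p,p'\in\mathbb R^q$. Let $a_k$ be the component along $p$ of one filter of client $k$, its *$a$-filter*. Let $b_k$ be the component along $p'$ of its other filter. On the orthogonal components, extend $H$ by the identity and $\Theta^*$ by zero. These components vanish at every restricted minimizer, so Lemma 3 continues to hold.

Deleting all $a$-filters has error $\frac12\sum_ks^{2k}$. By (5), deleting all $b$-filters has error at most $1/(2c(s))$. Hence

$$\mathcal E(\text{all }a\text{-filters})\ge c(s)s^{2K}\,\mathcal E^*. \tag{15}$$

*Lower bound in Theorem 1.* Take $1<s<r$ and $\omega^{-1/2}<\gamma<A(s)$. Let $p=(1,0,\dots,0)$ and $p'=q^{-1/2}(1,\dots,1)$. At $\Theta^{k-1}$, the ranking norm of client $k$'s $b$-filter is $\sqrt\omega\,\gamma>1$ times that of its $a$-filter. By induction, all $a$-filters are deleted. Apply (15) and let $s\uparrow r$. ∎

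*Proof of Theorem 2.* For parts 1 and 2, take $1<s<r(\kappa,1)$, $\gamma=1$ and $p=p'$. If the earlier clients deleted their $a$-filters, both filters of client $k$ equal $-u_0s^kp$. This input is the same however each client's two filters are ordered.

For a deterministic rule, place each $a$-filter in the position that the rule deletes on this input. Then (15) applies. For a randomized rule, order the filters independently and uniformly. All $a$-filters are deleted with probability $2^{-K}$, so some fixed ordering achieves at least this probability. In both cases, let $s\uparrow r$. By (2), $r^2\ge81/40>2$ when $\kappa\ge10$.

For part 3, take $\sqrt\kappa<\gamma<A(s)$. At $\Theta^{k-1}$, deleting the $a$-filter and retraining raises the loss by $s^{2k}/2$. Deleting the $b$-filter raises it by at least $\kappa^{-1/2}b_k^2/2\ge\gamma^2s^{2k}/(2\kappa)$, which is larger. Again (15) applies. ∎

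### D. Proofs of Theorem 3 and Corollary 1

Use the instance from the lower bound in Theorem 1, now with

$$\omega^{-1/2}+\sigma\sqrt{2\kappa}<\gamma<A(s). \tag{16}$$

Scaling $\Theta^*$ and the initial point scales the whole run, so we normalize $\|\Theta^*\|$ at the end. Put $\nu=\eta E\sqrt\kappa\le1/(2\kappa)$.

**A round without pruning.** Let $H_0$ be the restriction of $H$ to the live filters, and let $H_k$ be its diagonal block for client $k$. The $E$ local steps subtract $M_k$ times the client's initial gradient, where $M_k=\eta\sum_{i=0}^{E-1}(\mathrm{Id}-\eta H_k)^i$. The block diagonal matrix $M$ formed by the $M_k$ satisfies $\|M\|\le\eta E$ and $\|M-\eta E\,\mathrm{Id}\|\le\eta E\nu/2$. Hence

$$\|\mathrm{Id}-MH_0\|\le1-\frac\nu\kappa+\frac{\nu^2}2\le\chi:=1-\frac{3\nu}{4\kappa},\qquad\chi^2+\nu^2\le1-\frac\nu{2\kappa}=\vartheta^2.$$

So the round multiplies the distance to the current restricted minimizer by at most $\vartheta$.

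**A round with pruning.** Suppose the round starts at $\Theta$, with the first $k-1$ $a$-filters deleted, and client $k$ deletes its $a$-filter. Let $\Pi$ project onto the remaining live filters, and put $\Delta=\Theta-\Theta^k$.

If all clients used the embeddings of $\Pi\Theta$, the new error would be $(\mathrm{Id}-MH_0)\Pi\Delta$. The other clients instead use the embedding that client $k$ sent before pruning. This changes their stacked gradients by at most $\sqrt\kappa\|\Delta-\Pi\Delta\|$. The new distance to $\Theta^k$ is therefore at most

$$\chi\|\Pi\Delta\|+\nu\|\Delta-\Pi\Delta\|\le\vartheta\|\Delta\|.$$

**Induction.** Let $\xi_k$ be the difference between the iterate at the start of wave $k$ and $\Theta^{k-1}$. We show that $\|\xi_k\|\le\sigma\kappa^{1/4}s^k$ and that client $k$ deletes its $a$-filter. The bound on $\xi_1$ holds at $\Theta^*$, and by contraction it holds after a sufficiently long warm-up.

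At $\Theta^{k-1}$, the ranking norm of the $b$-filter exceeds that of the $a$-filter by at least $(\sqrt\omega\gamma-1)\kappa^{-1/4}s^k$. The perturbation $\xi_k$ changes this gap by at most $\sqrt{2\omega}\,\|\xi_k\|$, which is smaller by (16). So the $a$-filter is deleted. Lemma 3 gives $\|d_k\|\le\kappa^{1/4}s^k$, and thus

$$\|\xi_{k+1}\|\le\vartheta^\tau(\|\xi_k\|+\|d_k\|)\le\vartheta^\tau(1+\sigma)\kappa^{1/4}s^k=\sigma\kappa^{1/4}s^k.$$

This closes the induction, and Theorem 3 follows from (15).

**The gradient bounds.** Lemma 3 gives $\|b^*\|^2\le\zeta\|a^*\|^2$. After normalizing $\|\Theta^*\|=1$, we have $\|b^*\|^2\le\zeta$ and $\|a^*\|^2\ge1-\zeta$. Every model with all $a$-filters deleted satisfies $\|\nabla F\|^2\ge\|a^*\|^2/\kappa$. The model $(a^*,0)$ has the same ratios and satisfies $\|\nabla F\|^2\le\kappa\|b^*\|^2$. This proves Corollary 1. ∎

## References

[1] H. Wang, X. Liu, Y. Liu, J. Zhou, W. Yang, and X. Zhong, "Computation and communication efficient lightweighting vertical federated learning for smart building IoT," arXiv:2404.00466.

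[2] T. Castiglia, A. Das, S. Wang, and S. Patterson, "Compressed-VFL: Communication-efficient learning with vertically partitioned data," *ICML*, 2022.

[3] P. Valdeira, J. Xavier, C. Soares, and Y. Chi, "Communication-efficient vertical federated learning via compressed error feedback," arXiv:2406.14420.

[4] H. Li, A. Kadav, I. Durdanovic, H. Samet, and H. P. Graf, "Pruning filters for efficient ConvNets," *ICLR*, 2017.

[5] B. Hassibi and D. G. Stork, "Second order derivatives for network pruning: Optimal Brain Surgeon," *Advances in Neural Information Processing Systems 5*, 1993.

[6] B. Elesedy, V. Kanade, and Y. W. Teh, "Lottery tickets in linear models: An analysis of iterative magnitude pruning," arXiv:2007.08243.

[7] C. Couvreur and Y. Bresler, "On the optimality of the backward greedy algorithm for the subset selection problem," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.

[8] S. Ament and C. Gomes, "On the optimality of backward regression: Sparse recovery and subset selection," arXiv:2106.03235.

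[9] M. Janusz, T. Wojnar, Y. Li, L. Benini, and K. Adamczewski, "One shot vs. iterative: Rethinking pruning strategies for model compression," arXiv:2508.13836.

[10] M. Chrobak, C. Kenyon, and N. Young, "The reverse greedy algorithm for the metric k-median problem," *Inform. Process. Lett.*, vol. 97, 2006.

[11] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970, ch. 2.

[12] M. G. Krein, "The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications. I," *Mat. Sbornik*, vol. 20, 1947.

[13] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.
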